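# Hidden Confounding Squares the Curse of Dimensionality in Lipschitz Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Blanchet and Syrgkanis proved that neural causal partial identification is consistent for Lipschitz Structural Causal Models (SCMs). They obtained a rate when there is no hidden confounder and left the general case open. We show how fast any such rate can be, for any estimator. Let $p$ be the total dimension of the continuous observed variables, and suppose that the effect is identifiable and that overlap holds. Without hidden confounding, accuracy $\varepsilon$ takes $\varepsilon^{-p+O(1)}$ samples in the worst case. With hidden confounding it takes $\varepsilon^{-\Theta(p^2)}$. More precisely, among graphs whose longest directed path of continuous variables has $D\ge2$ vertices, the worst exponent lies between $Dp-D(D-1)$ and $Dp-D(D-1)/2+2$. The lower bound holds for a scalar treatment, a binary outcome and densities arbitrarily close to uniform.

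## 1 Introduction

A causal graph tells us whether an effect is a function of the observational distribution. It does not tell us how many samples are needed to evaluate that function. With continuous variables some regularity is indispensable [9], and the structural equations are a natural place to impose it.

Tan, Blanchet and Syrgkanis [14] take this route for Neural Causal Models (NCMs) [17]. They optimize the target over NCMs that are close to the data and prove consistency when the structural functions are Lipschitz. In the absence of hidden confounders, they bound the error by the square root of a Wasserstein distance. In dimension $p\ge3$ the empirical distribution is at distance $O(n^{-1/p})$ from the truth [4], so their inequality yields the rate $n^{-1/(2p)}$. They pose finite sample guarantees for general graphs as an open problem.

This raises two questions. First, what is the best rate in the unconfounded case? Second, does some rate $n^{-c/p}$, with $c>0$ independent of the graph, survive hidden confounding, at least for identifiable effects under overlap?

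Call $\kappa$ the *exponent* of a problem if its minimax rate is $n^{-1/\kappa}$ (Definition 2.5). We prove the following bounds on the worst exponent of an identifiable effect, for $p\ge2$.

| Graphs of dimension $p$ | Lower bound | Upper bound |
|---|---|---|
| No hidden confounder | $p-1$ | $p+2$ |
| Depth $D$, where $2\le D\le p$ | $Dp-D(D-1)$ | $Dp-D(D-1)/2+2$ |
| All | $\lfloor (p+1)^2/4\rfloor$ | $p(p+1)/2+2$ |

Our contributions are the following.

- We construct a graph in which the effect is identifiable but the exponent is at least $p^2/4$ (Theorem 3.4). This is our main result. It answers the second question negatively for every method.
- We show that a minimum distance estimator attains the same dependence on depth and dimension, up to an additive $O(D^2)$ in the exponent (Theorem 4.1).
- We determine the unconfounded exponent up to an additive constant. The value $2p$ can be lowered to $p+2$, but not below $p-1$.

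**Related Work.** The ID algorithm decides identifiability [8, 12, 13, 15]. Its sensitivity to errors in the input distribution is studied in [2, 5, 11], through amplification factors that depend on the graph and on overlap. We fix the graph, assume strong overlap, and study the power of $n$. For the napkin graph, which our construction iterates, Guo et al. [6] give root-$n$ estimators under rate conditions on the nuisance estimates.

The closest lower bounds concern covariate adjustment. Robins et al. [10] perturb the propensity and the outcome regression with common random signs, so that only their product survives averaging. We use this idea. At fixed smoothness, their exponent is linear in the dimension. We also use priors with matching moments [7, 16], which Zeng et al. [18] applied to treatment effects with many discrete covariate values. The new ingredient here is a chain of hidden confounders that makes the common signs vary on a much finer scale while every mechanism stays Lipschitz.

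Our unconfounded upper bound uses the usual histogram argument for Lipschitz kernels, as in [1]. See [3] for square root estimates in that setting.

**Organization of this paper.** Section 2 gives the definitions. Sections 3 and 4 state the lower and upper bounds. The appendices contain the proofs.

## 2 Preliminary

**Definition 2.1 (Lipschitz SCM).** A causal graph $\mathcal G$ is a directed acyclic graph with observed vertices $\boldsymbol V$ and parentless latent vertices. The latent variables are independent bounded random vectors. An observed variable $v$ is of one of two kinds.

- A *continuous* variable takes values in $[0,1]^{d_v}$ and equals a function $f_v$ of its observed and latent parents.
- A *categorical* variable takes finitely many values. It is drawn with fresh noise from a probability vector $f_v$ that depends on its parents.

The model is *$L$-Lipschitz* if every $f_v$ is $L$-Lipschitz for the $1$-norm. There is *no hidden confounder* if every latent vertex has a single child.

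This is the model of [14], up to rescaling.

**Definition 2.2 (Dimension and depth).** The *height* $\ell_v$ of a continuous vertex is the largest number of vertices on a directed path that starts at $v$ and contains only continuous vertices. With $v$ ranging over the continuous observed vertices, put
$$p=\sum_v d_v,\qquad D=\max_v\ell_v,\qquad \Delta=\sum_v\ell_vd_v .$$
We call $p$ the *dimension* and $D$ the *depth*.

Let $\lambda$ be the uniform probability measure on the observed state space, and let $P^{\mathcal M}$ be the observational law of $\mathcal M$.

**Assumption 2.3 (Overlap).** $P^{\mathcal M}$ has a density with respect to $\lambda$ with values in $[\delta,1/\delta]$.

A *query* consists of treatments $\boldsymbol T$, a categorical outcome $Y\notin\boldsymbol T$, a function $F$ with $|F|\le1$, and a law $\mu$ on treatment values with bounded density. The target is
$$\theta(\mathcal M)=\int \mathbb E_{\mathcal M}\big[F(Y(\boldsymbol t))\big]\,\mu(d\boldsymbol t).$$

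For $B\subset\boldsymbol V$, join two vertices of $B$ when they share a latent parent. The resulting components are the *districts* of $B$. A vertex $v\in B$ is *fixable in $B$* if no directed path inside $B$ leads from $v$ to another vertex of its district. Let $Y^*$ consist of $Y$ and the observed vertices with a directed path to $Y$ that contains no treatment.

**Definition 2.4 (Identifiable query).** The query is *identifiable* if each district of $Y^*$ can be obtained from $\boldsymbol V$ by repeatedly deleting a vertex that is fixable in the current set.

This is exactly the condition under which the ID algorithm succeeds [8], [12, Proposition 1].

**Definition 2.5 (Exponent).** Fix $L>1$ and $0<\delta<1$. Let $\mathcal C(\mathcal G)$ be the class of $L$-Lipschitz SCMs on $\mathcal G$ that satisfy Assumption 2.3. For estimators based on $n$ independent observations, set
$$\mathcal R_n=\inf_{\hat\theta}\sup_{\mathcal M\in\mathcal C(\mathcal G)}\mathbb E\,|\hat\theta-\theta(\mathcal M)|,\qquad \kappa=\inf\{k>0:\mathcal R_n=O(n^{-1/k})\}.$$

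**Notations.** Densities are relative to uniform probability measures unless stated otherwise. Thus a sign $y\in\{\pm1\}$ with mean $u$ has density $1+uy$. We write $\|\cdot\|_1$ for the $L^1$ norm of a density or signed measure, $\mathcal W$ for the Wasserstein-1 distance, and $P_n$ for the empirical law. Constants $c,C$ may depend on the graph, the query, $L$ and $\delta$. The parameter $h$ is always the reciprocal of a positive integer.

## 3 Lower Bounds for Arbitrary Estimators

We first isolate a statistical problem whose difficulty is governed by a single length scale. We then embed it in causal models.

### 3.1 Hiding a Square

Fix $a\in(0,1/2]$ and put $b=a^3$.

**Definition 3.1.** Consider a class of models with an observed variable $Z\in[0,1]^d$. The class *hides a square at resolution $\sigma$ with strength $\eta$* if there are densities $(\Pi_u)_{|u|\le b}$ for the other observed variables that satisfy
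$$\Pi_u+\Pi_{-u}=2\Pi_0 \tag{1}$$
and have the following property. For every probability density $\rho$ with $|\rho-1|\le a$, and every $g:[0,1]^d\to[-b,b]$ with $\mathrm{Lip}(g)\le b/\sigma$, the class contains a model with observational density $\rho(z)\Pi_{g(z)}$ and target
$$\theta=\eta\int g^2\rho .$$

**Proposition 3.2.** There are $c>0$ and $n_0$, depending only on $a$ and $d$, such that the following holds. Let $n\ge n_0$ and $K=\lceil\sqrt{\log n}\,\rceil$. Suppose a class hides a square at resolution $\sigma$ with strength $\eta$, where $1/\sigma$ is an integer and $\sigma^{-d}\ge ne^{2K}$. Then every estimator satisfies
$$\sup_{\mathcal M}\ \mathbb P\Big(|\hat\theta-\theta(\mathcal M)|\ge c\,\eta\,(a/9)^K\Big)\ge\frac13 .$$

It remains to make the resolution as fine as possible for a given strength.

### 3.2 Construction of the Graph

Let $\mathcal B_d$ be the back-door graph $Z\to T\to Y$, $Z\to Y$, with no hidden confounder. Here $Z\in[0,1]^d$, $T\in[0,1]$ and $Y\in\{\pm1\}$.

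For $D\ge2$ put $m=D-1$. The graph $\mathcal G_{D,d}$ has continuous vertices $Z\in[0,1]^d$ and $X_1,\dots,X_m\in[0,1]$, and sign-valued vertices $W_1,\dots,W_m,W_*,Y$. We also write $X_0=Y$. Its edges between observed vertices are
$$Z\to X_m\to\cdots\to X_1\to Y,\qquad W_j\to X_j\quad(1\le j\le m),\qquad W_*\to X_m .$$
Each of the following pairs has its own hidden confounder:
$$Z\leftrightarrow Y,\qquad W_j\leftrightarrow X_i\quad(0\le i<j\le m),\qquad W_*\leftrightarrow X_i\quad(0\le i<m).$$
Each of $X_1,\dots,X_m$ also has a private latent parent. The treatment is $T=X_1$. The graph has depth $D$ and dimension $d+D-1$. When $m\geq2$, the vertices $W_2,X_2,X_1,Y$ form the napkin graph.

The effect is identifiable. Indeed $Y^*=\{Y\}$, and $X_m$ is alone in its district, so it can be deleted. Then $Z,W_*,W_m$ are childless and can be deleted. Now $X_{m-1}$ is alone in its district. Continuing with $X_{m-1},W_{m-1},\dots,X_1,W_1$ leaves $\{Y\}$.

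In both graphs we take $\theta=\int_0^1\mathbb E[Y(t)]\,dt$, the target of the rate result in [14].

**Proposition 3.3.** If $a$ is small enough in terms of $D,L,\delta$, then for every $h\le a/2$:

1. $\mathcal C(\mathcal B_d)$ hides a square at resolution $h$ with strength $h/2$.
2. $\mathcal C(\mathcal G_{D,d})$ hides a square at resolution $h^D$ with strength $b^Dh$.

We briefly explain the second construction. A bias of order $h$ in the outcome can be cancelled on average by confounding that oscillates in $X_1$. This leaves a ripple in the observed density, with height and wavelength both of order $h$.

To erase a ripple of height $h$ and wavelength $h^j$, it suffices to move $X_j$ by $h^{j+1}$. A Lipschitz mechanism can reverse such a move while its parent $X_{j+1}$ changes by $h^{j+1}$. The collider $W_{j+1}$ aligns the move with the downstream variables. The ripple therefore passes one step upstream, keeping the order of its height while its wavelength shrinks by a factor $h$. It reaches $Z$ with wavelength $h^D$.

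**Theorem 3.4.** Let $L>1$, $0<\delta<1$, $d\ge1$ and $D\ge2$. For all large $n$,
$$\inf_{\hat\theta}\ \sup_{\mathcal M\in\mathcal C(\mathcal G_{D,d})}\mathbb P\Big(|\hat\theta-\theta(\mathcal M)|\ge n^{-1/(Dd)}e^{-C\sqrt{\log n}}\Big)\ge\frac13 .$$
For $\mathcal B_d$ the same holds with $n^{-1/d}$ in place of $n^{-1/(Dd)}$.

The hard models also meet the latent regularity assumptions of [14], with constants independent of $n$. Each latent law has a nearly constant density on a fixed finite union of disjoint cubes or points. The continuous latent coordinates number $p$ in total.

## 4 Upper Bounds

The construction suggests observing a vertex of height $\ell$ at resolution $h^{\ell}$. Let $\mathsf R_h$ be the Markov kernel that rounds each coordinate of a continuous vertex $v$ to a neighboring point of the grid $h^{\ell_v}\mathbb Z$. The roundings are independent and preserve the mean. Categorical variables are unchanged. If there is no hidden confounder, we instead use mesh $h$ at every continuous vertex.

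Choose an $L$-Lipschitz SCM $\hat{\mathcal M}$ on $\mathcal G$ that solves
$$\min_{\mathcal M}\ \|\mathsf R_hP^{\mathcal M}-\mathsf R_hP_n\|_1 \tag{2}$$
up to an additive error $h$. The candidates need not satisfy overlap.

**Theorem 4.1.** Suppose the query is identifiable. Put $k=p$ if there is no hidden confounder, and $k=\Delta$ otherwise. With $1/h=\lceil n^{1/(k+2)}\rceil$,
$$\sup_{\mathcal M^*\in\mathcal C(\mathcal G)}\mathbb E\,|\theta(\hat{\mathcal M})-\theta(\mathcal M^*)|\le Cn^{-1/(k+2)}.$$

The proof also allows (2) to be restricted to uniformly Lipschitz NCMs, provided one of them is within $O(h)$ of the truth in the distance used there.

**Corollary 4.2.** The bounds in the table of Section 1 hold. In particular, for every $c>0$ there is a graph with an identifiable query for which no estimator attains $O(n^{-c/p})$ uniformly over $\mathcal C(\mathcal G)$.

Letting $h\to0$ in inequality (8) below shows that, under identifiability and overlap, both sharp Lipschitz bounds equal $\theta$. Theorem 3.4 is therefore also a lower bound for estimating the partial identification bounds of [14].

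## 5 Conclusion

In Lipschitz SCMs, hidden confounding can multiply the effective dimension by the depth of the graph, even when the effect is identifiable and overlap is nearly perfect. A uniform finite sample guarantee for neural causal models in general graphs must have an exponent at least quadratic in $p$, or else make further assumptions.

We have not determined the leading constant of the worst exponent, which lies between $1/4$ and $1/2$. Nor do we claim that $\Delta+2$ is sharp for each individual graph. Our upper bounds do not cover non-identifiable effects.

## A Proof of the Lower Bounds

### A.1 Proof of Proposition 3.2

**Step 1: Interpolation weights.** Let $\rho_i=1-a+2ai/K$ for $0\le i\le K$, and let $\Lambda_i$ be the Lagrange polynomials for these nodes. Put $\omega_i=\Lambda_i'(0)$ and $\Omega=\sum_i|\omega_i|$. Every polynomial $q$ of degree at most $K$ satisfies
$$\sum_i\omega_i\,q(\rho_i)=q'(0). \tag{3}$$
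The nodes lie in $[1/2,3/2]$, so
$$|\omega_i|=|\Lambda_i(0)|\sum_{j\ne i}\frac1{\rho_j}\le 2K\,\frac{(3/2)^K(K/2a)^K}{i!\,(K-i)!}.$$
Summing, and using $K^K/K!\le e^K$ and $2K\le2^K$, gives $\Omega\le(9/a)^K$.

**Step 2: Two priors.** Divide $[0,1]^d$ into $N=\sigma^{-d}$ cubic cells. Cut each cell along the first coordinate into an *active* half and a *passive* half. In each cell let $\phi(z)$ be $b/\sigma$ times the distance from $z$ to the complement, in $\mathbb R^d$, of the active half. The cell average $c_0>0$ of $\phi^2$ depends only on $a$ and $d$.

Give each cell a parameter $(i,s)\in\{0,\dots,K\}\times\{-1,0,1\}$. Set $\rho=\rho_i$ on its active half, $\rho=2-\rho_i$ on its passive half, and $g=s\phi$. The resulting pair $(\rho,g)$ is allowed in Definition 3.1.

Under the prior $\mathsf P_\pm$, the cells have independent parameters. The index $i$ has probability $|\omega_i|/\Omega$. If $\pm\omega_i>0$, then $s$ is a uniform sign. Otherwise $s=0$.

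**Step 3: The samples are indistinguishable.** Every cell has probability $1/N$ under every parameter. Condition on the cells containing the $n$ observations. Each mixture law then factors over cells.

Suppose a cell contains $k\le K$ observations, of which $z_1,\dots,z_l$ are active. Up to the common factors $\Pi_0$ of the passive observations, the two mixture densities in this cell differ by
$$\frac1\Omega\sum_i\omega_i\rho_i^{\,l}(2-\rho_i)^{k-l}\ \cdot\ \Big(\frac12\bigotimes_{j\le l}\Pi_{\phi(z_j)}+\frac12\bigotimes_{j\le l}\Pi_{-\phi(z_j)}-\Pi_0^{\otimes l}\Big).$$
If $l\le1$, the second factor vanishes by (1). If $l\ge2$, the first vanishes by (3). The total variation distance between the mixtures is therefore at most the probability that some cell contains more than $K$ observations. This is at most
$$\binom n{K+1}N^{-K}\le n(n/N)^K\le ne^{-2K^2}\le 1/n .$$

**Step 4: The targets are separated.** We have
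$$\theta=\frac{\eta c_0}{N}\sum_{\text{cells}}\rho_is^2 .$$
By (3) with $q(x)=x$, the two prior means of $\theta$ differ by $\eta c_0/\Omega$. Each summand has variance at most $1$. By Chebyshev's inequality, $\theta$ is within $\eta c_0/(4\Omega)$ of its prior mean except with probability $16\Omega^2/N$. This tends to zero, because $N\ge n$ and $\Omega=e^{O(\sqrt{\log n})}$.

Suppose an estimator had error below $\eta c_0/(4\Omega)$ with probability above $2/3$ in every model. Comparing it with the midpoint of the two prior means would give a test whose error probabilities sum to at most $2/3+o(1)$. By Step 3 this sum is at least $1-1/n$, a contradiction for large $n$. ∎

### A.2 Proof of Proposition 3.3

We specify conditional densities. Each continuous variable other than $Z$ is generated by applying its conditional quantile function to a private uniform variable. The constants in $O(\cdot)$ depend only on $D$.

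**Part 1.** Let $Z\sim\rho$ and $c_1(t)=\cos(2\pi t/h)$. Give $T$ and $Y$ the conditional densities
$$1+g(z)c_1(t),\qquad 1+yh\big(g(z)^2c_1(t)^2-g(z)c_1(t)\big).$$
Their product is $\Pi_{g(z)}$, where
$$\Pi_u=1+uc_1+yh(u^3c_1^3-uc_1).$$
This satisfies (1), and $\theta=\frac h2\int g^2\rho$.

All densities are $1+O(a)$, and the propensity of $Y$ is $O(b)$-Lipschitz. Since $|\int_0^tc_1|\le h$, the distribution function of $T$ is $b$-Lipschitz in $z$. By Lemma C.1 the model is $(1+O(a))$-Lipschitz. It lies in $\mathcal C(\mathcal B_d)$ for small $a$.

**Part 2, Step 1: The model.** Put $\eta=b^{m+1}h$, $A_0=1$ and $r_0=y$. For $1\le j\le m$ define
$$c_j=\cos(2\pi x_j/h^j),\qquad A_j=1+aw_jc_j,\qquad r_j=\Big(1-\frac2aw_jc_j\Big)A_j .$$
Expanding gives $r_j=1-2c_j^2+(a-2/a)w_jc_j$. Thus $r_j$ has period $h^j$ and mean zero in $x_j$, and
$$|r_j|\le\frac3a,\qquad \Big|\int_0^xr_j\,dx_j\Big|\le\frac{3h^j}a . \tag{4}$$

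The confounder of $X_i$ and $W_j$ is a uniform sign $U_{ij}$, including when $j=*$. The confounder of $Z$ and $Y$ is a triple $(Z,\xi,\xi')\in[0,1]^d\times\{\pm1\}^2$ with density
$$\rho(z)\,\big(1+\xi g(z)^2\big)\big(1+\xi'g(z)\big).$$
Its first component is observed as $Z$.

Give $W_j$, for $1\le j\le m$, and $W_*$ the densities
$$1+bw_j\prod_{i<j}U_{ij},\qquad 1+bw_*\prod_{i<m}U_{i*}.$$
For $0\le i\le m$, give $X_i$ the density $A_i+r_i\Gamma_i$. With $\epsilon_i=-2hb^{m-i-1}/a$, the coefficients are
$$
\begin{aligned}
\Gamma_0&=\eta\xi+b\xi\Big(\epsilon_0c_1U_{01}+\sum_{j=2}^mU_{0j}\Big)+b\xi'U_{0*},\\
\Gamma_i&=b\Big(\epsilon_ic_{i+1}U_{i,i+1}+\sum_{j=i+2}^mU_{ij}+U_{i*}\Big)\qquad(1\le i<m),\\
\Gamma_m&=-h\,g(z)\,w_* .
\end{aligned}
$$
Each density integrates to one. It involves only its own variable and that variable's parents in $\mathcal G_{D,d}$.

**Step 2: Regularity.** Since $|\epsilon_i|\le2h/a\le1$, we have $\Gamma_i=O(b)$. By (4), every conditional density is $1+O(a)$, and so is the observational density. Positivity and overlap therefore hold for small $a$.

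For $0\le i<m$, the Lipschitz constant of $\Gamma_i$ in $x_{i+1}$ is at most
$$b\cdot\frac{2h}a\cdot\frac{2\pi}{h^{i+1}}=4\pi a^2h^{-i}.$$
That of $\Gamma_m$ in $z$ is at most $h\cdot bh^{-(m+1)}=bh^{-m}$.

The case $i=0$ controls the propensity of $Y$. For $i\ge1$, (4) shows that the distribution function of $X_i$ is $O(a)$-Lipschitz in its continuous observed parent. Flipping a sign input changes any conditional density by $O(a)$. By Lemma C.1, all mechanisms are $(1+O(a))$-Lipschitz, and hence $L$-Lipschitz for small $a$.

**Step 3: The observational law.** Multiply the conditional densities of the $W$'s and of $X_0,\dots,X_{m-1}$, and average over the signs $U_{ij}$. Each $U_{ij}$ occurs in exactly two factors, those of $W_j$ and $X_i$. A monomial survives only if it takes $U_{ij}$ from both factors or from neither.

A monomial that uses the nonconstant term of $W_j$ must therefore take $U_{0j}$ from $\Gamma_0$. Since $\Gamma_0$ is affine in the $U$'s, this can happen for at most one $j$. Write
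$$Q_k=\prod_{i\le k}r_i\prod_{k<i<m}A_i\quad(0\le k<m),\qquad Q=Q_{m-1}.$$
The surviving terms are the following.

- Using no $W$ gives $\prod_{i<m}A_i+\eta\xi Q_0$.
- Using $W_j$, for $1\le j\le m$, gives $b^{j+1}\epsilon_{j-1}\xi w_jc_jQ_{j-1}=-\frac2a\eta\xi w_jc_jQ_{j-1}$.
- Using $W_*$ gives $b^{m+1}\xi'w_*Q=\frac\eta h\xi'w_*Q$.

For $j<m$, the definition of $r_j$ gives $-\frac2aw_jc_jQ_{j-1}=Q_j-Q_{j-1}$, so these terms telescope. Now average $\xi$ and $\xi'$ given $Z=z$, and multiply by the density of $X_m$. With $u=g(z)$, the conditional density given $Z=z$ is
$$\Pi_u=(A_m-huw_*r_m)\Big[\prod_{i<m}A_i+\eta u^2\Big(1-\frac2aw_mc_m\Big)Q+\frac\eta h\,u\,w_*Q\Big]. \tag{5}$$
The part of (5) that is even in $u$ equals
$$\prod_{i\le m}A_i+\eta u^2r_mQ-\eta u^2r_mQ=\Pi_0 .$$
This proves (1).

**Step 4: The effect.** The signs $U_{0j}$ have mean zero and are independent of $(Z,\xi,\xi')$. For every $t$,
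$$\mathbb E[Y(t)]=\mathbb E\big[\Gamma_0|_{x_1=t}\big]=\eta\,\mathbb E[\xi]=\eta\int g^2\rho .\qquad∎$$

### A.3 Proof of Theorem 3.4

Fix $a$ as in Proposition 3.3 and take $1/h=\lceil(ne^{2K})^{1/(Dd)}\rceil$. For large $n$ we have $h\le a/2$. Proposition 3.2 applies with $\sigma=h^D$ and $\eta=b^Dh$. Its error threshold satisfies
$$c\,b^Dh\,(a/9)^K\ge n^{-1/(Dd)}e^{-C\sqrt{\log n}}.$$
For $\mathcal B_d$, take $1/h=\lceil(ne^{2K})^{1/d}\rceil$, $\sigma=h$ and $\eta=h/2$. ∎

## B Proof of the Upper Bounds

### B.1 Identification on Finite Spaces

Consider an SCM on $\mathcal G$ whose observed variables have finite ranges. Let $\nu$ be a product probability measure with full support. Let $k_v$ be the $\nu_v$-density of $v$ given its observed and latent parents. For $B\subset\boldsymbol V$ put
$$q^B=\mathbb E_{\boldsymbol U}\prod_{v\in B}k_v .$$
This is the density obtained when all vertices outside $B$ are drawn independently from $\nu$.

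**Lemma B.1.** Suppose the query is identifiable, and let $q_0$ be a probability density for $\nu$ with $\delta\le q_0\le1/\delta$. There is a function $q_0^{Y^*}$ such that every finite SCM on $\mathcal G$ satisfies
$$\|q^{Y^*}-q_0^{Y^*}\|_1\le C\|q^{\boldsymbol V}-q_0\|_1 .$$
The constant depends only on $\delta$ and $|\boldsymbol V|$, and not on the sizes of the ranges.

*Proof.* We may assume that all $k_v$ are positive, by mixing them with the constant $1$ and passing to the limit. We first recall the standard identities of [8, 15]. Distinct districts of $B$ have disjoint latent parents, so $q^B=\prod_Sq^S$ over the districts $S$ of $B$.

Let $v$ be fixable in $B$, with district $S$. Let $J$ be the complement in $\boldsymbol V$ of $v$ and its descendants inside $B$. Then $S\setminus v\subset J$. Summing out the descendants shows that the marginals of $q^B$ on $J\cup\{v\}$ and on $J$ are $q^Sq^{(B\cap J)\setminus S}$ and $q^{S\setminus v}q^{(B\cap J)\setminus S}$. Hence
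$$q^{B\setminus v}=q^B\big/q^B(x_v\mid x_J). \tag{6}$$

Next fix a topological order of $\mathcal G$. Under $q^S$, every vertex outside $S$ has conditional density $1$ given its predecessors. Writing $S(v)$ for the district of $v$ in $Y^*$, the chain rule gives
$$q^{Y^*}=\prod_{v\in Y^*}q^{S(v)}(x_v\mid x_{<v}). \tag{7}$$

Call $B$ *good* if there is a probability density $q_0^B$, built from $q_0$ alone and bounded between two positive constants, such that $\|q^B-q_0^B\|_1\le C\|q^{\boldsymbol V}-q_0\|_1$ for every positive finite SCM. The set $\boldsymbol V$ is good.

Formula (6) takes the chain rule for $q^B$, ordered as $J$, then $v$, then the descendants, and replaces the factor of $v$ by $1$. Define $q_0^{B\setminus v}$ from $q_0^B$ in the same way. Conditionals of a density bounded above and below are again bounded above and below. So Lemma C.2 shows that $B\setminus v$ is good whenever $B$ is.

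By identifiability, every district of $Y^*$ is good. Define $q_0^{Y^*}$ by (7), using the densities $q_0^S$, and apply Lemma C.2 once more. ∎

### B.2 Proof of Theorem 4.1

Write $P^*=P^{\mathcal M^*}$ and $\nu=\mathsf R_h\lambda$. The measure $\nu$ is a product with full support on the grid. The $\nu$-density $q_0$ of $\mathsf R_hP^*$ lies in $[\delta,1/\delta]$. We first prove that every $L$-Lipschitz $\mathcal M$ on $\mathcal G$ satisfies
$$|\theta(\mathcal M)-\theta(\mathcal M^*)|\le C\big(h+\|\mathsf R_hP^{\mathcal M}-\mathsf R_hP^*\|_1\big). \tag{8}$$

**Step 1: General graphs.** Let $\bar{\mathcal M}$ be the finite SCM in which each continuous variable is rounded before it is passed to its children. Let $\bar V$ be its output. Let $V$ be the output of $\mathcal M$, and let $\tilde V$ be the rounding of $V$. Use the same latent variables in both models, and couple $\bar V$ and $\tilde V$ maximally, one vertex at a time in topological order.

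Suppose they agree before $v$. The categorical parents of $v$ then agree in the two models, and a continuous parent $u$ differs by $O(h^{\ell_u})$.

- If $v$ is categorical, the two propensities differ by $O(h)$.
- If $v$ is continuous, then $\ell_u\ge\ell_v+1$, so the values before rounding differ by $O(h^{\ell_v+1})$. Rounding at mesh $h^{\ell_v}$ is $h^{-\ell_v}$-Lipschitz in total variation.

In either case the coupling fails at $v$ with probability $O(h)$. Therefore
$$\|P^{\bar{\mathcal M}}-\mathsf R_hP^{\mathcal M}\|_1\le Ch .$$

The same coupling applies when the treatments are set to $\boldsymbol t\sim\mu$ in $\mathcal M$ and to the rounding of $\boldsymbol t$ in $\bar{\mathcal M}$. Let $\bar\mu$ be the density of this rounding with respect to $\nu_{\boldsymbol T}$. It is bounded uniformly in $h$. All observed parents of $Y^*$ lie in $Y^*\cup\boldsymbol T$. So, with $q^{Y^*}$ computed in $\bar{\mathcal M}$,
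$$\Big|\theta(\mathcal M)-\int F\,\bar\mu\,q^{Y^*}d\nu\Big|\le Ch .$$
By Lemma B.1, $\theta(\mathcal M)$ is within the right side of (8) of the number $\int F\bar\mu\,q_0^{Y^*}d\nu$. Applying this also to $\mathcal M^*$ proves (8).

**Step 2: No hidden confounder.** Here every mesh is $h$. Let $k_v(\cdot\mid x)$ and $k_v^*(\cdot\mid x)$ be the laws of $v$ given observed parents $x$ in $\mathcal M$ and $\mathcal M^*$. They are $C$-Lipschitz in $x$ for $\mathcal W$, with the discrete metric on categorical values.

In the intervened model, replace $k_v$ by $k_v^*$ one vertex at a time, in topological order. By backward induction, the expected outcome under the later kernels is $C$-Lipschitz in $x_v$. By overlap and the bound on $\mu$, the earlier variables have a bounded joint density. Thus
$$|\theta(\mathcal M)-\theta(\mathcal M^*)|\le C\sum_v\int\mathcal W\big(k_v(\cdot\mid x),k_v^*(\cdot\mid x)\big)\,d\lambda(x).$$

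Under $\mathsf R_hP^{\mathcal M}$, the law of $v$ given rounded parents $\bar x$ is a mixture of the roundings of $k_v(\cdot\mid x)$, over $x$ within $O(h)$ of $\bar x$. If $\bar x$ has probability zero, define this law as the rounding of $k_v(\cdot\mid\bar x)$. In both cases it is within $Ch$ in $\mathcal W$ of $k_v(\cdot\mid x)$ for every such $x$. The same holds for $\mathcal M^*$.

Since $\mathcal W\le C\|\cdot\|_1$, Lemma C.2(a) now bounds each integral by the right side of (8).

**Step 3: Sampling error.** The grid has $N\le Ch^{-k}$ points. The mass that $\mathsf R_hP_n$ gives to a point $\bar x$ has variance at most $\mathsf R_hP^*(\bar x)/n$. By Cauchy–Schwarz,
$$\mathbb E\|\mathsf R_hP_n-\mathsf R_hP^*\|_1\le\sqrt{N/n}\le Ch .$$
Since $\mathcal M^*$ is a candidate in (2),
$$\|\mathsf R_hP^{\hat{\mathcal M}}-\mathsf R_hP^*\|_1\le h+2\|\mathsf R_hP_n-\mathsf R_hP^*\|_1 .$$
Together with (8), this proves the theorem. ∎

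### B.3 Proof of Corollary 4.2

The graph $\mathcal B_{p-1}$ has dimension $p$, so Theorems 3.4 and 4.1 give the first row.

The graph $\mathcal G_{D,p-D+1}$ has dimension $p$ and depth $D$. Its exponent is at least $D(p-D+1)=Dp-D(D-1)$. Conversely, in any graph of depth $D$, a longest continuous path has vertices of heights $D,D-1,\dots,1$. Hence $\Delta\le Dp-D(D-1)/2$. This gives the second row.

For the third row, take $D=\lceil(p+1)/2\rceil$ in the lower bound and maximize the upper bound over $D\le p$. The last assertion follows by choosing $p$ with $\lfloor(p+1)^2/4\rfloor>p/c$. ∎

## C Technical Lemmas

**Lemma C.1.** Let $H_1,H_2$ be distribution functions on $[0,1]$ with densities at least $\beta>0$. Then
$$|H_1^{-1}(e_1)-H_2^{-1}(e_2)|\le\big(|e_1-e_2|+\|H_1-H_2\|_\infty\big)/\beta .$$

*Proof.* Put $x_i=H_i^{-1}(e_i)$. Then
$$\beta|x_1-x_2|\le|H_1(x_1)-H_1(x_2)|\le|e_1-e_2|+|H_2(x_2)-H_1(x_2)|.\qquad∎$$

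**Lemma C.2.** Take all densities and norms with respect to a product probability measure.

(a) If $q,q_0$ are probability densities and $q_0\ge\beta>0$, then for $v\notin J$,
$$\|q(x_v\mid x_J)-q_0(x_v\mid x_J)\|_1\le\frac2\beta\|q-q_0\|_1 .$$

(b) If $k_i(x_i\mid x_{<i})$ and $k_i'(x_i\mid x_{<i})$ are conditional densities and $k_i'\le B$, then
$$\Big\|\prod_ik_i-\prod_ik_i'\Big\|_1\le\sum_jB^{j-1}\|k_j-k_j'\|_1 .$$

*Proof.* For (a), integrate the inequality
$$q_0(x_J)\,|q(x_v\mid x_J)-q_0(x_v\mid x_J)|\le|q(x_v,x_J)-q_0(x_v,x_J)|+q(x_v\mid x_J)\,|q(x_J)-q_0(x_J)| .$$
For (b), write the difference as
$$\sum_j\Big(\prod_{i<j}k_i'\Big)(k_j-k_j')\Big(\prod_{i>j}k_i\Big).$$
In the $j$th term, integrate out the later coordinates and bound each earlier factor by $B$. ∎
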